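# FINITE DISCOUNTED MARKOV DECISION PROCESSES WITHOUT COMPUTABLE UTILITY-OPTIMAL POLICIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether a policy maximizing the expected utility of the total discounted reward can be carried out by an algorithm. The state and action spaces are finite, all data are rational, and rewards may have either sign. Let the utility $g$ be continuous and piecewise polynomial, with rational coefficients and breakpoints, and let the discount factor $\beta$ be rational. We prove that every such process has a computable optimal policy if and only if $g$ is affine or $1/\beta$ is an integer. In every other case, for instance for a quadratic utility and $\beta=2/3$, there is a single process for which an oracle computes an optimal policy exactly when it computes a complete consistent extension of Peano arithmetic. The positive half uses Jaquette's moment optimality.

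## 1. Introduction

This paper concerns the expected utility of the present value in finite Markov decision processes (MDP's). For a linear utility some stationary policy is optimal. For an exponential utility some ultimately stationary policy is optimal (Jaquette[9], Chung and Sobel[7]; see also Bäuerle, Pitera and Stettner[2]). In both cases the policy can be written down as a finite table. Kadota, Kurano and Yasuda[10] treated an arbitrary continuous utility $g$. They obtained an optimal policy by weak compactness, and described it through sets $A_t^*(s,i)$ of optimal actions which depend on the accumulated reward $s$. Related equations are in White[20] and Bäuerle and Rieder[3]. These results do not say whether an algorithm can pick an action from $A_t^*(s,i)$.

Several authors have studied the computational side. Mannor and Tsitsiklis[12] proved NP-hardness of mean-variance problems and asked for a complexity theory for general utilities. Randour, Raskin and Sankur[16] related exact threshold problems to the target discounted-sum problem of Boker, Henzinger and Otop[6]. When $1/\beta$ is an integer, Bertrand et al.[4] computed optimal policies for piecewise constant utilities and $\varepsilon$-optimal ones for piecewise Lipschitz utilities. In [5] they showed that hitting a target exactly may need infinite memory. Under partial observation many decision problems are undecidable (Madani, Hanks and Condon[11]). However, neither infinite memory nor the undecidability of a class of problems prevents each single model from having an optimal policy given by some program. The closest result we know that excludes all programs is due to Nachbar and Zame[14], who found computable strategies in discounted repeated games with no computable best response. There the environment is a Turing machine, and so has infinitely many states.

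In this paper, we show that the same failure occurs in one finite, fully observed MDP with rational data. It suffices that $\beta$ is rational, that $1/\beta$ is not an integer, and that $g$ has a rational *singular point*. This is a point where two different rational polynomial pieces meet, or where a nonzero derivative of such a piece vanishes. The quadratic, shortfall and threshold utilities are covered. Conversely, let $1/\beta$ be an integer and let $g$ be continuous and piecewise polynomial with rational data. Then we show that the optimal actions of each fixed rational model are decidable. For this class of utilities, and rewards of either sign, the two results give a complete classification.

Some of our tools are borrowed. Signed matrix products are simulated by probabilities as in Turakainen[19], and Diophantine equations are expressed by rational series as in Salomaa and Soittola[17]. Piribauer and Baier[15] stored a signed linear recursion in differences of optimal values. Inseparable sets are a standard way to exclude computable choices (cf. [14]). The main new step lets infinitely many histories share one finite mechanism, while each of them feels only the solutions of its own equation.

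In Section 2, we define the problem and prepare some operations on optimal values. Section 3 contains the construction. In Section 4, we apply moment optimality to the case where $1/\beta$ is an integer, and state the classification.

## 2. Preliminaries

We fix a discount factor $\beta=p/q$, where $0<p<q$ are coprime integers. A *model* $\mathcal M=(S,\{A(i)\}_{i\in S},P,r,i_0)$ consists of a finite state space $S$, finite action sets $A(i)$, rational transition probabilities $P_{ij}(a)$, rational rewards $r(i,a,j)$ of either sign, and an initial state $i_0$. Policies may be randomized and history dependent. Let $X_t$ and $\Delta_t$ be the state and the action at time $t$, and put

$$\mathcal B_t:=\sum_{k=0}^t\beta^k r(X_k,\Delta_k,X_{k+1}),\qquad \mathcal B_{-1}:=0,\qquad \mathcal B:=\lim_{t\to\infty}\mathcal B_t .$$

Let $\mathcal G$ be the set of Borel functions on $\mathbb R$ which are bounded on bounded sets. For $g\in\mathcal G$, let

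$$V(\mathcal M,g):=\sup_\pi E_\pi^{i_0}\,g(\mathcal B),\qquad V_t(i,s):=\sup_\pi E_\pi^i\,g(s+\beta^t\mathcal B).$$

A policy attaining $V(\mathcal M,g)$ is called *$g$-optimal*. The next lemma is proved in [10] for nonnegative rewards. The general case follows by adding a constant to $r$ and translating $g$.

**Lemma 2.1.** (Kadota, Kurano and Yasuda[10], Theorems 3.1–3.3) *Let $g$ be continuous. Then a $g$-optimal policy exists, and*

$$V_t(i,s)=\max_{a\in A(i)}\sum_{j}P_{ij}(a)\,V_{t+1}\bigl(j,s+\beta^tr(i,a,j)\bigr).\tag{2.1}$$

*Let $A_t^*(s,i)$ be the set of maximizers. Every policy which always acts in $A_t^*(\mathcal B_{t-1},X_t)$ is $g$-optimal, whatever the initial state.*

The existence rests on the weak compactness of the set of distributions of $\mathcal B$. So it also holds for upper semicontinuous $g$.

A policy is *computable* if there is an algorithm which, given a history, an action and a positive rational tolerance, returns the probability of that action within the tolerance. The algorithm may be designed for the particular model, and its time and memory are unrestricted. Computability from an oracle is defined in the same way.

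We call $g$ a *rational spline* if it is continuous and there are finitely many rational breakpoints such that $g$ is a polynomial with rational coefficients on each complementary interval. Such a $g$ is locally Lipschitz. Hence, for rational $s$, the value $V_t(i,s)$ can be computed to any accuracy by truncating the horizon.

A decision depends on the difference of two optimal values. So we call a functional $T$ on $\mathcal G$ a *test* if

$$T(\psi)=\lambda\{V(\mathcal M_0,\psi)-V(\mathcal M_1,\psi)\}\qquad(\psi\in\mathcal G)\tag{2.2}$$

for some models $\mathcal M_0,\mathcal M_1$ and some rational $\lambda>0$.

For rational $s$ and $h>0$, we denote by $s+h\mathcal M$ the model with rewards $(1-\beta)s+hr$. Its present value is $s+h\mathcal B$. We shall often use the following fact. If a model runs without choices until it enters a submodel, then its value is found by optimizing separately after each entering history and averaging. This holds because there are only countably many such histories.

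**Lemma 2.2.** (i) *If $T$ is a test, so is $\psi\mapsto T(\psi(s+h\,\cdot))$ for rational $s$ and $h>0$.*

(ii) *The tests form a vector space over $\mathbb Q$ which is closed under $\max$ and $\min$. In particular, $|T|$ and $T^+:=\max(T,0)$ are tests.*

(iii) *If finitely many rational weights $\mu_i$ $(i\in\mathbb Z)$ have sum zero, then $\psi\mapsto\sum_i\mu_i\psi(i)$ is a test.*

*Proof.* For (i), replace $\mathcal M_e$ by $s+h\mathcal M_e$.

For (ii), take two models $\mathcal M,\mathcal M'$. Add an initial state leading, with zero reward, to $\beta^{-1}\mathcal M$ or to $\beta^{-1}\mathcal M'$. If the branch is random, the new value is any prescribed rational convex combination of the two values. If the branch is chosen by an action, it is their maximum.

Say that $\lambda V(\mathcal M,\cdot)$ has mass $\lambda$. Functionals of this form can therefore be added, and their masses add. The maximum of two with equal mass is again of this form, with that mass. So sums of tests are tests. Rational multiples are obtained by changing $\lambda$ and, if necessary, exchanging the two models. Finally, for tests $T=U_0-U_1$ and $T'=U_0'-U_1'$ written as in Eq.(2.2),

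$$\max(T,T')=\max(U_0+U_1',\,U_0'+U_1)-(U_1+U_1'),$$

and the three sums have equal mass.

Since $\psi\mapsto\psi(i)-\psi(0)$ is a test, (iii) follows from (ii). □

Let $\Sigma$ be a finite alphabet. A function $A$ of the words $w=e_1\cdots e_j$ is a *rational series* if

$$A(w)=\alpha M(e_1)\cdots M(e_j)\,\omega$$

for a row vector $\alpha$, square matrices $M(e)$ and a column vector $\omega$, all rational. Sums and pointwise products of rational series are rational series, by direct sums and Kronecker products. So are the indicators of regular languages, and the functions

$$w\mapsto\prod_k\chi(e_k),\qquad w\mapsto\sum_k\chi(e_k)y^{k-1}\qquad(\chi:\Sigma\to\mathbb Q,\ y\in\mathbb Q).\tag{2.3}$$

See [17] for these facts.

**Lemma 2.3.** *Let $\rho=\beta^\ell$ with an integer $\ell\ge1$, let $\chi:\Sigma\to\mathbb Q$, and put $s(w):=\sum_k\chi(e_k)\rho^{k-1}$. Let $A$ be a rational series. For all sufficiently small rational $\theta>0$ and every test $T$, the functional*

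$$\psi\mapsto\sum_w\theta^{|w|}A(w)\,T\bigl(\psi(s(w)+\rho^{|w|}\,\cdot)\bigr)$$

*is a test.*

*Proof.* Replace each entry $y$ of $\alpha,M(e),\omega$ by the block $\begin{pmatrix}y^+&y^-\\y^-&y^+\end{pmatrix}$, where $y=y^+-y^-$ and $y^\pm\ge0$. The product along $w$ is then a $2\times2$ matrix, and the two entries of its first row have difference $A(w)$. So $A$ is a difference of two series with nonnegative entries. By Lemma 2.2(ii), we may assume that all entries are nonnegative, that $\alpha$ is a coordinate vector, and that $\omega_i\le1/2$ for all $i$. Take $\theta$ with $\theta\sum_{e,k}M(e)_{ik}\le1/2$ for all $i$.

Given a model $\mathcal M$, consider the following process on the indices of the matrices, started at the index marked by $\alpha$. At $i$, one of three things happens.

- With probability $\theta M(e)_{ik}$ it earns $\chi(e)$, then earns nothing for $\ell-1$ steps, and arrives at $k$. The states also record $e$, so that the reward is a function of the transition.
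- With probability $\omega_i$ it enters $\beta^{-1}\mathcal M$ with zero reward.
- With the remaining probability it earns nothing for ever.

The process enters the submodel after the word $w$ with probability $\theta^{|w|}A(w)$. Thus its value is

$$\sum_w\theta^{|w|}A(w)\,V\bigl(\mathcal M,\psi(s(w)+\rho^{|w|}\,\cdot)\bigr)$$

plus a term independent of $\mathcal M$. Apply this to the two models in Eq.(2.2) and subtract. □

We also need a familiar property of numeration in a rational base (cf. Akiyama, Frougny and Sakarovitch[1]). For an integer $J\ge1$, a *$J$-string of order $\tau$* is a sequence of integers $(d_0,\dots,d_\tau)$ with $|d_0|\le J$ and $0\le d_k<q$ for $k\ge1$. Its *sum* is $\sum_{k=0}^\tau d_k\beta^k\in q^{-\tau}\mathbb Z$.

**Lemma 2.4.** (i) *If $J\ge W+q\beta/(1-\beta)$, every point of $q^{-\tau}\mathbb Z\cap[-W,W]$ is the sum of exactly one $J$-string of order $\tau$.*

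(ii) *For every $W>0$ there is a model without choices whose present value is symmetric about $0$ and has a constant positive rational density on $(-W,W)$.*

*Proof.* Let $s\in q^{-\tau}\mathbb Z$ with $\tau\ge1$. As $p$ is invertible modulo $q$, exactly one digit $d_\tau$ satisfies $s-d_\tau\beta^\tau\in q^{-(\tau-1)}\mathbb Z$. Repeating this determines $d_\tau,\dots,d_1$ and leaves an integer $d_0$ with $|d_0|\le|s|+q\beta/(1-\beta)$. This proves (i).

For (ii), let the rewards be independent uniform digits $d_0,d_1,\dots$. By (i), the sum of order $\tau$ gives mass $q^{-\tau}/(2J+1)$ to each point of $q^{-\tau}\mathbb Z\cap[-W,W]$. So the infinite sum has density $1/(2J+1)$ on $(-W,W)$. It is symmetric about its mean, which is rational and independent of $J$. Start with a larger $W$ and subtract the mean. □

## 3. Non-computable $g$-optimality

A rational number $c$ is a *singular point* of $g\in\mathcal G$ if $g$ agrees with polynomials $g_-$ and $g_+$ with rational coefficients on open intervals immediately to the left and to the right of $c$, and one of the following holds.

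(a) The polynomials $g_-$ and $g_+$ are different.

(b) We have $g=g_-=g_+$ near $c$, and for some $k\ge1$ the derivative $g_+^{(k)}$ is a nonzero polynomial vanishing at $c$.

Throughout this section, $p\ge2$ and $g$ has a singular point $c$. For a test $T$, a real $x$ and $h>0$, we write

$$T\langle x,h\rangle:=T\bigl(g(c+h(x+\cdot))\bigr).$$

Here $h$ is the scale of the future rewards, and $x$ is the excess of the accumulated reward over $c$ in units of $h$. We first show that tests can measure $x$ exactly inside a window.

**Lemma 3.1.** *There are an integer $\kappa\ge0$ and a rational $b$ with the following property. For each $W\ge1$ there are tests $L_0,L_1$ and a number $W'>W$ such that, whenever $h$ and $h|x|$ are sufficiently small,*

$$\begin{aligned}&L_0\langle x,h\rangle=h^\kappa,\quad L_1\langle x,h\rangle=h^\kappa(x+b/h)&&\text{if }|x|\le W,\\&L_0\langle x,h\rangle=L_1\langle x,h\rangle=0&&\text{if }|x|\ge W'.\end{aligned}$$

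*Proof.* We may take $c=0$. Let $\mathcal P$ be the space of polynomials of degree at most $m$, where $m$ bounds the degrees of $g_\pm$. By interpolation, a rational linear functional on $\mathcal P$ can be represented by rational weights on any $m+1$ integers.

We claim that there are an integer $k\ge0$, a nonzero rational $R\in\mathcal P$, and a function $R_+$ equal to $R$ on $(0,\infty)$ and to $0$ on $(-\infty,0)$, such that

$$h^k\sum_i\mu_iR_+(h(x+i))\tag{3.1}$$

is the value of a test, for small $h$ and $h|x|$, whenever the finitely many rational weights $\mu_i$ annihilate $\mathcal P$.

In case (a), take $k=0$, $R=g_+-g_-$ and $R_+(0)=g(0)-g_-(0)$, and use Lemma 2.2(iii). In case (b), differentiating further if necessary, we find $k\ge1$ such that $g^{(k)}$ has a simple zero at $0$. Take $R=\pm g_+^{(k)}$ with $R'(0)>0$. Weights representing $\psi\mapsto\pm\psi^{(k)}(0)$ on $\mathcal P$ have sum zero, so they give a test with value $h^kR(hx)$. Its positive part has value $h^kR_+(hx)$. Combining translates of this test proves the claim.

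Given a rational functional $\varphi$ on $\mathcal P$, let $\mu$ consist of weights representing $\varphi$ on integers $>W$ and weights representing $-\varphi$ on integers $<-W$. Then $\mu$ annihilates $\mathcal P$. The expression (3.1) equals $h^k\varphi(R(h(x+\cdot)))$ for $|x|\le W$, and vanishes for large $|x|$.

Write $R(s)=R_ds^d+R_{d-1}s^{d-1}+\cdots$ with $R_d\neq0$, and put $\kappa:=k+d$. The choice $\varphi(\psi)=\psi^{(d)}(0)/(d!R_d)$ gives $L_0$. If $d\ge1$, the choice $\varphi(\psi)=\psi^{(d-1)}(0)/(d!R_d)$ gives $L_1$, with $b=R_{d-1}/(dR_d)$.

If $d=0$, we are in case (a) and $\kappa=0$. By Lemma 2.4(ii), take a symmetric present value $Z$ with density $\gamma$ on $(-W-1,W+1)$, and let $|Z|\le W_1$. Take weights annihilating $\mathcal P$, with $\mu_0=1$ and the others on integers $<-W-W_1$. The test $T(\psi)=\sum_i\mu_iE\psi(i+Z)$ has value $R_0(1/2+\gamma x)$ for $|x|\le W$, and value $0$ for large $|x|$. So $L_1=(T/R_0-L_0/2)/\gamma$ works with $b=0$. □

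We apply this lemma twice. First take the window $1$, and denote the resulting $L_0$ and $W'$ by $\Gamma$ and $W$. Then take the window $W$, and fix the resulting $L_0,L_1,W'$.

Our decisions will be taken at $x=p^{-n}$, for $n$ in a sparse set. After a further string of order $\tau$, the position will lie in

$$G(n,\tau):=\beta^{-\tau}p^{-n}+p^{-\tau}\mathbb Z=\{\,m/p^{n+\tau}\mid m\equiv q^\tau \pmod{p^n}\,\}.\tag{3.2}$$

The next lemma supplies the sparse set.

**Lemma 3.2.** *There is a computable sequence $2\le n_0<n_1<\cdots$ such that $q^{n'-n}\not\equiv1\pmod{p^{n-1}}$ for any two of its terms $n<n'$.*

*Proof.* Let $p_0$ be a prime factor of $p$, and let $\nu$ be the $p_0$-adic valuation. The integer $y=q^{p_0(p_0-1)}$ is congruent to $1$ modulo $p_0^2$. So the lifting-the-exponent formula gives

$$\nu(q^k-1)\le\nu(y^k-1)=\nu(y-1)+\nu(k)\qquad(k\ge1).$$

For $n=p_0^i<n'=p_0^{i'}$ and $k=n'-n$, the right side is $\nu(y-1)+i$. This is less than $n-1$ when $i$ is large. Take all sufficiently large powers of $p_0$. □

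Put $\mathcal N:=\{n_0,n_1,\dots\}$. Let $E_0,E_1$ be disjoint computably enumerable sets of nonnegative integers. By the Davis–Putnam–Robinson–Matiyasevich theorem (see [13]), there are integer polynomials $D_0,D_1$ such that

$$n\in\{n_k\mid k\in E_e\}\iff D_e(n,y_1,\dots,y_m)=0\ \text{ for some integers } y_1,\dots,y_m\ge0 .$$

We now encode the solutions by words. Fix an integer $C$ with $p^C\ge2q$. Let $\Sigma=\{0,1,\dots,N\}$, where the letters $1,\dots,N$ stand for all the tuples in $\{0,1\}\times\{0,\dots,p^C-1\}^{m+4}$. The letter $0$ is an end mark and also stands for the zero tuple. A word is *closed* if its last letter, and no other, is $0$.

For a word $w$ of length $j$, let $n=n(w)$ be the sum of the first coordinates of its letters. Reading each other coordinate in base $p^C$, lowest digit first, we obtain integers $u_1,u_2,u_3,u_4,y_1,\dots,y_m$. A closed word is an *$e$-certificate* if

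$$q^ju_1+u_2=p^{Cj},\qquad u_2+u_3=q^j,\qquad p^nu_4+1=q^j,\qquad D_e(n,y_1,\dots,y_m)=0.\tag{3.3}$$

An $e$-certificate with $n(w)=n$ exists if and only if $n=n_k$ for some $k\in E_e$. Necessity is clear. For sufficiency, let $j$ be a large multiple of the order of $q$ modulo $p^n$, and let $u_1,u_2$ be the quotient and the remainder of $p^{Cj}$ divided by $q^j$. Then $n<j$, and all the required numbers are less than $p^{C(j-1)}$. So they fit into $j-1$ letters.

Next fix $\ell$ such that $\rho:=\beta^\ell<1/(2N+2W')$. After that, fix an integer $K$ with $2^K\rho\ge2N\ell+3$. For $w=e_1\cdots e_j$ let

$$v:=\sum_{k=1}^je_k\rho^{k-1}\in[0,2N],\qquad I_w:=[\,v-W'\rho^j,\ v+W'\rho^j\,].$$

The intervals $I_w$ of distinct closed words are disjoint. Indeed, neither word is a prefix of the other, so they first differ at some position $k$. Their centers are then at least $\rho^{k-1}(1-2N\rho)$ apart, while their radii add up to at most $2W'\rho^k$.

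We need a point of some $G(n,t)$ which lies in $I_w$ and is a rational series in $w$. The center $v$ has a power of $q$ as its denominator, and rounding is not an operation on rational series. Instead, we use $u_1/p^{Cj}$ as a rough approximation of $q^{-j}$, and sharpen it by a fixed polynomial. Define the following functions of $w$:

$$\begin{gathered}t:=CK\ell j,\qquad \xi:=u_2/p^{Cj},\qquad\delta:=p^{-(C+1)t-n},\\ x_w:=v\,(1-\xi^K)^\ell+p^{-t-n},\qquad x_w':=x_w+p^{-t-1},\\ f_w(x):=(\delta-|x-x_w|)^+-(\delta-|x-x_w'|)^+ .\end{gathered}\tag{3.4}$$

**Lemma 3.3.** *Let $w$ be a certificate. Then $\delta\le1$, and both terms of $f_w$ vanish outside $[v-\rho^j,v+\rho^j]$. For all $n'\in\mathcal N$ and $\tau\ge0$,*

$$\sum_{x\in G(n',\tau)}f_w(x)=\begin{cases}\delta&\text{if }(n',\tau)=(n,t),\\0&\text{otherwise.}\end{cases}\tag{3.5}$$

*Proof.* By Eq.(3.3), $0\le\xi\le q^j/p^{Cj}\le2^{-j}$. Hence $|v(1-\xi^K)^\ell-v|\le2N\ell\,2^{-Kj}$. Each of $p^{-t-n}$, $p^{-t-1}$ and $\delta$ is at most $2^{-Kj}$. Since $(2N\ell+3)2^{-Kj}\le\rho^j$, the first assertion follows.

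Again by Eq.(3.3), $1-\xi=q^ju_1/p^{Cj}$, and so

$$1-\xi^K=(1-\xi)(1+\xi+\dots+\xi^{K-1})\in q^jp^{-CKj}\mathbb Z .$$

As $v\in q^{-\ell j}\mathbb Z$, we get $v(1-\xi^K)^\ell\in p^{-t}\mathbb Z$. Therefore $p^{n+t}x_w$ and $p^{n+t}x_w'$ are integers, and

$$p^{n+t}x_w\equiv1,\qquad p^{n+t}x_w'\equiv1+p^{n-1},\qquad q^t\equiv1\pmod{p^n}.\tag{3.6}$$

The last congruence holds because $j$ divides $t$. In particular, $x_w\in G(n,t)$ and $x_w'\notin G(n,t)$.

If $\tau>t$, the set $G(n',\tau)$ is invariant under the shift by $p^{-t-1}$, so the two terms of $f_w$ cancel in the sum. Assume from now on that $\tau\le t$, and let $z$ be $x_w$ or $x_w'$.

Suppose that $z\in G(n',\tau)$. The numerators in Eq.(3.2) and Eq.(3.6) are prime to $p$, since $n,n'\ge2$. Thus $n'+\tau=n+t$, and $n'\ge n$. Comparing numerators gives $q^\tau\equiv1\pmod{p^{n-1}}$, and hence $q^{n'-n}=q^{t-\tau}\equiv1\pmod{p^{n-1}}$. As $n\in\mathcal N$, Lemma 3.2 forces $(n',\tau)=(n,t)$. Then $z=x_w$.

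It remains to show that $|x-z|\ge\delta$ for every $x\in G(n',\tau)$ other than $z$. If $n'\le Ct+n$, both numbers are multiples of $\delta$, and we are done. If $n'>Ct+n$, the distance from $x$ to $p^{-t}\mathbb Z$ is at most

$$\beta^{-\tau}p^{-n'}\le q^tp^{-t}p^{-Ct-n-1}\le p^{-t-n-1}.$$

The distance from $z$ to $p^{-t}\mathbb Z$ is at least $p^{-t-n}$, by Eq.(3.6). So $|x-z|\ge p^{-t-n-1}\ge\delta$. □

A single test produces all the functions $f_w$ together. Put $\sigma(w)=1$ for $0$-certificates and $\sigma(w)=-1$ for $1$-certificates. Fix an integer $J\ge2N+2+q\beta/(1-\beta)$.

**Lemma 3.4.** *There is $\theta>0$ such that, for every sufficiently small rational $\varepsilon>0$, some test $F$ satisfies*

$$F\langle x,h\rangle=\sum_w\sigma(w)\,\theta^j(h\rho^j)^\kappa f_w(x)\tag{3.7}$$

*whenever $h\in\{\varepsilon,\varepsilon\beta,\varepsilon\beta^2,\dots\}$ and $h|x|\le(2J+1)\varepsilon$. The sum is over all certificates if $b=0$, and over those with $\varepsilon\beta^{n+t}=h$ if $b\ne0$.*

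*Proof.* Let $Q_e(w)$ be the sum of the squared differences between the two sides of the equations in Eq.(3.3). It is a nonnegative integer. By Eq.(2.3) and Eq.(3.4), the functions $Q_e$, $v$, $\rho^j$, $\delta$, $x_w$, $x_w'$ and $\beta^{-n-t}$ are rational series.

For a rational series $A$ and a test $L$, Lemma 2.3 with $\chi(e)=-e$ gives a test $[A,L]$ such that

$$[A,L]\langle x,h\rangle=\sum_{w\text{ closed}}\theta^jA(w)\,L\bigl\langle(x-v)/\rho^j,\ h\rho^j\bigr\rangle.\tag{3.8}$$

We use one $\theta$ for the finitely many series below. For $e=0,1$, define the tests

$$\begin{aligned}Y&:=[\rho^j,L_1]+[v-x_w,L_0]-(b/\varepsilon)\,[\beta^{-n-t},L_0],\\T_e&:=\Bigl(\min\bigl\{[1,\Gamma],\ [\delta(1-Q_e),L_0]-|Y|\bigr\}\Bigr)^+ .\end{aligned}$$

Define $T_e'$ in the same way with $x_w'$ in place of $x_w$, and put $F:=(T_0-T_0')-(T_1-T_1')$.

In Eq.(3.8) we have $h\rho^j\le\varepsilon$ and $h|x-v|\le(2J+1+2N)\varepsilon$. So Lemma 3.1 applies to every term when $\varepsilon$ is small. If $b\ne0$, we also require $|b|(1/\beta-1)/\varepsilon>W+2$.

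If no closed word satisfies $|x-v|<W\rho^j$, then $[1,\Gamma]\langle x,h\rangle=0$, and both sides of Eq.(3.7) vanish. Otherwise let $w$ be such a word. Since the intervals $I_w$ are disjoint, only $w$ can contribute to Eq.(3.7) and Eq.(3.8). With $\omega:=\theta^j(h\rho^j)^\kappa$, we obtain

$$Y\langle x,h\rangle=\omega\Bigl(x-x_w+\frac bh-\frac b{\varepsilon\beta^{n+t}}\Bigr),\qquad[\delta(1-Q_e),L_0]\langle x,h\rangle=\omega\delta\,(1-Q_e(w)).$$

There are three cases.

- If $w$ is not an $e$-certificate, then $Q_e(w)\ge1$, and $T_e\langle x,h\rangle=0$.
- Suppose that $w$ is an $e$-certificate, $b\ne0$ and $h\ne\varepsilon\beta^{n+t}$. The two fractions differ by more than $W+2$, while $|x-x_w|\le W+1$. So $|Y\langle x,h\rangle|>\omega\ge\omega\delta$, and again $T_e\langle x,h\rangle=0$.
- In the remaining case the fractions cancel, and the second entry of the minimum is $\omega(\delta-|x-x_w|)$. It is positive only if $|x-v|\le\rho^j$, and there the first entry equals $\omega\ge\omega\delta$. So $T_e\langle x,h\rangle=\omega(\delta-|x-x_w|)^+$.

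The same argument applies to $T_e'$, and Eq.(3.7) follows. □

We are ready for the main result of this section. The *value* of an action after a history means the supremum of the conditional expected utility over the continuations which begin with that action.

**Theorem 3.1.** *Let $\beta$ be rational with $1/\beta$ not an integer, and let $g\in\mathcal G$ have a singular point $c$. Let $E_0,E_1$ be disjoint computably enumerable sets. Then there are a model, a state $i^*$ with two actions $0$ and $1$, and a computable sequence of histories $H^0,H^1,\dots$ ending at $i^*$, such that the following hold.*

(i) *Each $H^k$ has a positive probability which does not depend on the policy.*

(ii) *After $H^k$, action $0$ has the strictly larger value if $k\in E_0$, and action $1$ has the strictly larger value if $k\in E_1$. For all other $k$ the two values are equal.*

*The rewards can be taken in any prescribed neighborhood of $(1-\beta)c$.*

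*Proof.* Take $\varepsilon$ and $F$ as in Lemma 3.4. For a small rational $\eta>0$, let

$$\Lambda(\psi):=\sum_{\tau\ge0}\eta^\tau\sum_{(d_0,\dots,d_\tau)}F\bigl(\psi(s+\beta^\tau\,\cdot)\bigr),$$

where the inner sum is over the $J$-strings of order $\tau$, and $s$ is the sum of the string. This is a test. Indeed, apply Lemma 2.3 to the alphabet $\{0,\dots,q-1\}$ with $\ell=1$, $\chi(d)=\beta d$ and $A=1$, and then add the translates by $d_0$.

Let $n\in\mathcal N$. In $\Lambda\langle p^{-n},\varepsilon\beta^n\rangle$, a string of order $\tau$ contributes $\eta^\tau F\langle x,h\rangle$, where

$$h=\varepsilon\beta^{n+\tau},\qquad x=\beta^{-\tau}(p^{-n}+s)\in G(n,\tau).$$

Since $|s|\le2J$, Eq.(3.7) applies. For every certificate $w$, the function $f_w$ vanishes outside $[-1,2N+1]$. By Lemma 2.4(i), each of the finitely many points of $G(n,\tau)$ in that interval comes from exactly one string. Thus Eq.(3.5) yields

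$$\Lambda\langle p^{-n},\varepsilon\beta^n\rangle=\sum_{\substack{w\text{ certificate}\\ n(w)=n}}\sigma(w)\,\eta^{t}\,\theta^j\,(\varepsilon\beta^{n+t}\rho^j)^\kappa\,\delta .\tag{3.9}$$

This also holds when $b\ne0$, because the only term surviving in Eq.(3.5) satisfies $h=\varepsilon\beta^{n+t}$. For $n=n_k$, the sum in Eq.(3.9) is positive if $k\in E_0$, negative if $k\in E_1$, and empty otherwise.

Write $\Lambda=\lambda\{V(\mathcal M_0,\cdot)-V(\mathcal M_1,\cdot)\}$, and define a model $\mathcal M$ as follows. At time $0$ it earns a uniform digit $d_0\in\{-J,\dots,J\}$. At each later time it either earns a uniform digit from $\{0,\dots,q-1\}$ and continues, or moves to $i^*$ with zero reward, each with probability $1/2$. At $i^*$, action $e$ leads with zero reward to $\beta^{-3}\mathcal M_e$.

If the digits were $d_0,\dots,d_n$, the submodel starts at time $n+3$. The present value is then $\sum_{l\le n}d_l\beta^l+\beta^n\mathcal B'$, where $\mathcal B'$ is the present value in $\mathcal M_e$.

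The required model is $c+\varepsilon\mathcal M$. For $n=n_k$, let $H^k$ be the history which reaches $i^*$ after the string of order $n$ with sum $q^{-n}=\beta^np^{-n}$. By Lemma 2.4(i), it exists, is computable from $k$, and satisfies (i). After $H^k$, the value of action $0$ minus that of action $1$ is $\lambda^{-1}\Lambda\langle p^{-n},\varepsilon\beta^n\rangle$. This proves (ii).

Finally, $\varepsilon$ enters $\Lambda$ only through the coefficient $b/\varepsilon$. In the constructions of Lemmas 2.2 and 2.3, the size of a coefficient affects only transition probabilities. So the rewards $r$ of $\mathcal M$ do not depend on $\varepsilon$, and $(1-\beta)c+\varepsilon r\to(1-\beta)c$ as $\varepsilon\to0$. □

Now let $E_e$ be the set of $k$ such that the $k$-th Turing machine halts on input $k$ with output $e$. We use the following classical facts (see Soare[18], Chapter 10). For an oracle, it is equivalent to compute

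- a set containing $E_0$ and disjoint from $E_1$;
- a complete consistent extension of Peano arithmetic;
- an infinite path in every infinite computable binary tree.

Such an oracle is said to have *PA degree*. It is never computable.

**Corollary 3.1.** *Let $\beta$ and $g$ be as in Theorem 3.1. There is a model such that every oracle computing a $g$-optimal policy has PA degree. In particular, no $g$-optimal policy is computable. If $g$ is a rational spline, then conversely every oracle of PA degree computes a $g$-optimal policy.*

*Proof.* Apply Theorem 3.1 to these sets. For $k\in E_e$, a $g$-optimal policy must take action $e$ after $H^k$ with probability one. Otherwise it could be strictly improved after a history of positive probability. Approximate the probability of action $0$ within $1/3$ and compare the result with $1/2$. This separates $E_0$ from $E_1$.

If $g$ is a rational spline, the sums in Eq.(2.1) can be approximated effectively. So we can enumerate the pairs of a history and an action outside $A_t^*(\mathcal B_{t-1},X_t)$. The deterministic policies avoiding all these pairs are, after binary coding, the paths of an infinite computable tree. They are $g$-optimal by Lemma 2.1. □

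**Remark 1.** For rational $c$, Corollary 3.1 covers the quadratic utility $-(x-c)^2$, the shortfall $-(c-x)^+$ and the indicator of $[c,\infty)$. In all three cases optimal policies exist. For rational splines, the optimal value is a computable real number, and truncation gives computable $\varepsilon$-optimal policies. It is exact optimality that no program attains.

**Remark 2.** In [10] the rewards lie in $[0,M]$, and $g$ is given on $[0,u]$ with $u=M/(1-\beta)$. By the last sentence of Theorem 3.1, the result holds in that setting whenever $g$ has a singular point in $(0,u)$. Smoothness and risk aversion do not help. The utility $10x-(x-1)^2-(x-1)^4$ is strictly increasing and strictly concave on $[0,2]$, and its third derivative vanishes at $c=1$.

## 4. Moment optimality and computable policies

In this section $g$ is a rational spline. Let $Z$ be the finite set consisting of its breakpoints and of the real parts of the complex zeros of all nonzero derivatives of its pieces. The elements of $Z$ are algebraic numbers.

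We first show that, away from $Z$, the problem is solved by the moment optimality of Jaquette[8] with a suitable pattern of signs. The proof follows the successive restriction of actions in Section 4 of [10]. For the exponential utility the corresponding fact is in [9].

**Lemma 4.1.** *For each model there is an integer $C$ with the following property. For each component $I$ of $\mathbb R\setminus Z$, there is a stationary policy which attains $V_t(i,s)$ whenever $s\in I$ and $\operatorname{dist}(s,Z)\ge C\beta^t$. For rational $s$, these values are rational and computable from $(t,i,s)$.*

*Proof.* On $I$, the function $g$ is a polynomial of some degree $d$, and $g^{(k)}$ has a constant sign $\sigma_k=\pm1$ for $1\le k\le d$. Put $A_0(i):=A(i)$ and $N_0:=1$. For $k=1,\dots,d$, define $N_k$ by

$$\sigma_kN_k(i)=\max_{a\in A_{k-1}(i)}\sigma_kN_k(i,a),\qquad N_k(i,a):=\sum_jP_{ij}(a)\sum_{l=0}^k\binom kl r(i,a,j)^{k-l}\beta^lN_l(j),$$

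and let $A_k(i)$ be the set of maximizers. The equation has a unique solution, since it is a contraction of modulus $\beta^k$.

Choose $f(i)\in A_d(i)$. Then $N_k(i)$ is the $k$-th moment of $\mathcal B$ under the stationary policy $f^\infty$, because both solve the same nonsingular rational linear system. Put $\gamma_k(i,a):=\sigma_k\{N_k(i)-N_k(i,a)\}$. For each $(i,a)$, the vector $(\gamma_1,\dots,\gamma_d)$ is zero or its first nonzero entry is positive.

Take $C>\max|r|/(1-\beta)$. Then the conditions $s\in I$ and $\operatorname{dist}(s,Z)\ge C\beta^t$ are preserved by every transition, and they imply $s+\beta^t\mathcal B\in I$. Let $U_t(i,s):=E_{f^\infty}^i\,g(s+\beta^t\mathcal B)$. Under these conditions, Taylor's formula gives

$$U_t(i,s)-\sum_jP_{ij}(a)\,U_{t+1}\bigl(j,s+\beta^tr(i,a,j)\bigr)=\sum_{k=1}^d\frac{\beta^{tk}|g^{(k)}(s)|}{k!}\,\gamma_k(i,a).\tag{4.1}$$

Factoring $g^{(k)}$ over $\mathbb C$, we see that $|g^{(k+1)}(s)/g^{(k)}(s)|\le d/\operatorname{dist}(s,Z)$. So each coefficient on the right of Eq.(4.1) is at most $d/C$ times the preceding one. There are finitely many $I$, $i$ and $a$. Hence the right side is always nonnegative if $C$ is large.

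Iterating this inequality, we obtain for any policy $\pi$

$$U_t(i,s)\ge E_\pi^i\,U_{t+m}(X_m,s+\beta^t\mathcal B_{m-1})\longrightarrow E_\pi^i\,g(s+\beta^t\mathcal B)\qquad(m\to\infty).$$

Thus $V_t(i,s)=U_t(i,s)=\sum_{k=0}^d\beta^{tk}g^{(k)}(s)N_k(i)/k!$. □

Near $Z$ we can only approximate the values, and approximation does not detect ties. The next lemma overcomes this when boundedly many values are unknown at each time.

**Lemma 4.2.** *Let $v_t\in\mathbb R^{m_t}$ $(t\ge0)$ be vectors of bounded dimension which can be approximated effectively, uniformly in $t$. Let $\mathcal F_t$ be a finite set of rational affine maps $\mathbb R^{m_{t+1}}\to\mathbb R^{m_t}$, computable from $t$. Suppose that for each $t$ some $\varphi\in\mathcal F_t$ satisfies $\varphi(v_{t+1})=v_t$. Then there is an algorithm which, given $t$ and a rational affine function $L$, finds the sign of $L(v_t)$.*

*Proof.* It suffices to decide whether $L(v_t)=0$, since a nonzero sign is found by approximation.

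Call $\varphi\in\mathcal F_t$ *exact* if $\varphi(v_{t+1})=v_t$. For a sequence $\varphi_t,\varphi_{t+1},\dots$ of exact maps, the rank of the linear part of $\varphi_t\circ\dots\circ\varphi_{u-1}$ is nonincreasing in $u$. Let $R$ be the largest limit of these ranks, over all $t$ and all such sequences. It exists because the dimensions are bounded. Let it be attained by $\varphi_{t_0}^*,\varphi_{t_0+1}^*,\dots$.

The algorithm stores $R$, $t_0$ and, for each $t\le t_0$, a basis of the rational affine functions vanishing at $v_t$. This finite information settles the times $t\le t_0$.

Let $t>t_0$. A map which is not exact is eventually shown to be so by approximation. Let $\mathcal F_k^u$ be the set of maps in $\mathcal F_k$ not yet excluded after $u$ steps of this procedure. We search for $u>t$ such that

$$\operatorname{rank}(\varphi_t\circ\dots\circ\varphi_{u-1})\le R\quad\text{for all choices of }\varphi_k\in\mathcal F_k^u .$$

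The search ends. Otherwise there is a choice of rank greater than $R$ for every $u$, and its initial segments also have rank greater than $R$. As each $\mathcal F_k$ is finite, a subsequence of these choices stabilizes at every $k$. Its limit consists of exact maps and contradicts the definition of $R$.

For the $u$ so found, put

$$\chi^*:=\varphi_{t_0}^*\circ\dots\circ\varphi_{t-1}^*,\qquad\psi^*:=\varphi_t^*\circ\dots\circ\varphi_{u-1}^* .$$

Exact maps are never excluded, so $\operatorname{rank}\psi^*\le R\le\operatorname{rank}(\chi^*\circ\psi^*)$. Hence $\chi^*$ is injective on the image of $\psi^*$. This image contains $v_t$, and $\chi^*(v_t)=v_{t_0}$.

We do not know the starred maps. But we can list all pairs $(\chi,\psi)$ of compositions over the same times such that $\chi$ is injective on the image of $\psi$. For each pair we compute a rational affine map $\iota$ such that $\iota\circ\chi$ is the identity on that image. Then $v_t$ is one of the finitely many points $\iota(v_{t_0})$.

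The stored basis tells which of these points coincide. After removing repetitions, approximation excludes all but one. So we obtain a map $\iota$ with $v_t=\iota(v_{t_0})$, and the stored basis decides whether $(L\circ\iota)(v_{t_0})=0$. □

**Theorem 4.1.** *Let $1/\beta$ be an integer and let $g$ be a rational spline. For each model there is an algorithm which finds the set $A_t^*(\mathcal B_{t-1},X_t)$ from the history. In particular, some computable deterministic policy is $g$-optimal for every initial state.*

*Proof.* Let $D$ be a common denominator of the rewards. Call $(i,s)$ a *node* at time $t$ if $i\in S$ and $s\in\beta^tD^{-1}\mathbb Z$. Since $1/\beta$ is an integer, the successors of a node in Eq.(2.1) are nodes at time $t+1$. In particular, $(X_t,\mathcal B_{t-1})$ is always a node.

Call a node *critical* if $\operatorname{dist}(s,Z)<C\beta^t$, with $C$ as in Lemma 4.1. This property is decidable, and there are at most $|S||Z|(2CD+1)$ critical nodes at each time. Let $v_t$ be the vector of their values $V_t(i,s)$. It can be approximated effectively.

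By Lemma 4.1, the values at all other nodes are computable rational numbers. So each sum on the right of Eq.(2.1) is a rational affine function of $v_{t+1}$ which we can compute. Each choice of actions at the critical nodes therefore gives a rational affine map, and a maximizing choice sends $v_{t+1}$ to $v_t$. By Lemma 4.2, any two of the sums in Eq.(2.1) can be compared exactly. This determines $A_t^*(s,i)$, and Lemma 2.1 completes the proof. □

The algorithm uses a finite amount of information about the model. We do not claim that this information can itself be computed from the model.

Combining the two sections, we obtain the classification.

**Theorem 4.2.** *Let $g$ be a rational spline and let $\beta\in(0,1)$ be rational. Every model with discount factor $\beta$, rewards of either sign being allowed, has a computable $g$-optimal policy if and only if $g$ is affine or $1/\beta$ is an integer. In all other cases there is a model for which an oracle computes a $g$-optimal policy if and only if it has PA degree.*

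*Proof.* If $g$ is affine, a deterministic stationary policy is optimal. If $1/\beta$ is an integer, Theorem 4.1 applies.

Otherwise, by Corollary 3.1, it suffices to find a singular point. If $g$ is not a polynomial, two different pieces meet at a rational breakpoint. If $g$ is a polynomial of degree $d\ge2$, then $g^{(d-1)}$ has degree one, and its zero is rational. □

**Remark 3.** If the rewards are confined to $[0,M]$ as in [10], the last point may fall outside $(0,u)$. In particular, when $1/\beta$ is not an integer, our results do not settle that setting for a polynomial whose nonzero derivatives have zeros in $(0,u)$, all of them irrational.
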